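# List Prediction for Latent Class Regression with Arbitrary Rows, Noise and Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

In latent class regression, each row of a linear system belongs to one of $k$ unknown regressors in $\mathbb R^d$, and its class is never observed. We give a deterministic online method that predicts $k$ values for each right hand side and is charged the distance to the nearest one. For every sequence of unit rows, its total error is at most $4k(k+1)^2\sqrt d$ times the initial distance, drift and noise of the best $k$ moving regressors. The factor does not depend on the number of rows or their conditioning, and its order in $d$ is optimal. Under an excitation assumption the method also tracks the regressors themselves.

This method is not computationally efficient. For bounded data and bounded stationary regressors, we give a Kaczmarz-type method that runs in polynomial time for fixed $k$, with a larger factor and an additive logarithmic term. Finally, we show that for two classes, any method that keeps two iterates and pays for both error and movement loses a factor that is a tower of twos of height $d-O(1)$.

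## 1 Introduction

Kaczmarz methods [2] read a linear system one row at a time. Their analysis starts from an inequality that needs no assumption on the rows. If $a_t\cdot x_*=b_t$ and $|a_t|=1$ for all $t$, then the iterates satisfy

$$\sum_t (a_t\cdot x_{t-1}-b_t)^2\le |x_0-x_*|^2. \tag{1}$$

George, Yaniv and Needell [1] introduced the multi-randomized Kaczmarz (MRK) method for data containing several hidden subgroups. MRK keeps one iterate per class and moves one of them by the smallest residual. For a fixed consistent system with a unique solution and a small positive swap probability, they prove local linear convergence and almost sure convergence. They leave noisy systems open.

Their analysis has no counterpart of (1). Indeed, take swap probability zero, $d=1$, and iterates $0$ and $100$. Alternating the equations $x=1$ and $x=0$ then produces residual $1$ forever. Here we ask whether some method has a global guarantee for arbitrary rows, even when the data are noisy and the regressors change over time.

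Formally, a *stream* is a sequence of rows $a_t\in\mathbb R^d$ and right hand sides $b_t\in\mathbb R$, scaled so that the Euclidean norm $|a_t|$ is $1$. For a tuple $X=(x^{(1)},\dots,x^{(k)})$ of vectors in $\mathbb R^d$, put

$$\|X\|=\sum_{j=1}^k|x^{(j)}|,\qquad f_t(X)=\min_j|a_t\cdot x^{(j)}-b_t|.$$

We fix a tuple $X_0$ of initial iterates.

**Definition 1 (Explanation).** An explanation of the first $T$ rows is a sequence of tuples $Z_0=X_0,Z_1,\dots,Z_T$. Its *length* is $\sum_t\|Z_t-Z_{t-1}\|$ and its *noise* is $\sum_t f_t(Z_t)$. It is *exact* if its noise is zero. We write $V_T$ for the minimum of length plus noise.

For a consistent system with solution $X_*$, we have $V_T\le\|X_*-X_0\|$ for every $T$.

**Definition 2 (List error).** A method with list size $L$ sees the earlier data and $a_t$, and predicts $L$ real numbers. Its error $\varepsilon_t$ is the distance from $b_t$ to the nearest prediction.

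MRK is such a method with $L=k$. Its predictions are the inner products of $a_t$ with its iterates. Our goal is a bound $\sum_{t\le T}\varepsilon_t\le C(k,d)V_T$.

Solving a consistent two-class system is NP-hard [3]. With standard Gaussian rows, mixtures of regressions can now be learned in polynomial time [4, 5]. For general data, alternating minimization [6] and Kaczmarz-type identification [7] have been analyzed under conditions on the data and the initialization. Lists have also been studied in online classification [13].

The closest results for arbitrary streams concern online chasing. For $k=1$, convex body chasing [10, 11] gives a factor $O(d)$, even when movement is charged. Bubeck, Rabani and Sellke [9] show that $k$ points cannot chase general convex sets with any finite factor when $k,d\ge2$. They also give an inefficient randomized method with regret $O(\sqrt{kdT}\log T)$ against stationary tuples in the unit ball. That bound is better than ours under heavy noise. However, it grows with $T$ even for consistent systems, and it does not cover drift.

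We replace the $k$ iterates by a distribution over tuples and predict its quantiles. The distribution comes from a random linear perturbation, as in [12], of the cost of the best explanation. Its mean is Sellke's functional Steiner point [10], and we use his potential. With several classes the mean need not satisfy the current row. Our main new step, Lemma 1, shows that the potential nevertheless pays for the error of the quantiles.

## 2 Quantile and Lifted Kaczmarz Methods

Let $\Omega$ be the product of $k$ open Euclidean unit balls of $\mathbb R^d$. For $\Theta\in\Omega$, define

$$h_t(\Theta)=\max\Big\{\langle\Theta,Z_t\rangle-\sum_{s\le t}\|Z_s-Z_{s-1}\|\Big\}, \tag{2}$$

where the maximum is over exact explanations of the first $t$ rows. The function $h_t$ is convex, so $X_t(\Theta)=\nabla h_t(\Theta)$ exists almost everywhere. It is the endpoint of the best explanation under the perturbation $\Theta$. The symbols $\mathbb P_\Theta$ and $\mathbb E_\Theta$ refer to the uniform distribution on $\Omega$.

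> **Algorithm 1: Quantile method**
>
> **Input:** initial iterates $X_0$ and list size $L\ge k$. For $t=1,2,\dots$:
>
> 1. Let $\nu_t$ be the law of a uniformly chosen entry of $X_{t-1}(\Theta)$.
> 2. Read $a_t$. For $i=1,\dots,L$, predict
> $$q_i=\inf\{y:\ \nu_t\{x:a_t\cdot x\le y\}\ge i/(L+1)\}.$$
> 3. Read $b_t$ and form $h_t$.

Our main theorem makes no assumption on the stream.

**Theorem 1 (Prediction with arbitrary rows).** *For every stream and every $T$, Algorithm 1 satisfies*

$$\sum_{t=1}^T\varepsilon_t\le4k\sqrt d\,\Big(\frac{L+1}{L+1-k}\Big)^2\,V_T .$$

*The factor is $4k(k+1)^2\sqrt d$ for $L=k$, and $16k\sqrt d$ for $L=2k-1$. The latter factor is also achieved by a method that chooses $O(kd\log 2k)$ iterates before seeing $a_t$ and predicts their inner products with $a_t$.*

The algorithm needs no knowledge of $T$, the noise level, the drift or the size of the regressors. On a consistent system its total error over an infinite stream is finite, in every row order.

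To recover the regressors, the rows must carry information about them. Suppose that a true tuple $Z_t$ is determined by the past, with the convention $Z_0=X_0$. Then $a_t$, a class $j_t$ and $b_t$ are drawn at random. Put $\eta_t=|b_t-a_t\cdot z_t^{(j_t)}|$.

**Assumption 1.** There are $\sigma,p>0$ such that, conditionally on the past, for every class $j$ and all unit vectors $u_1,\dots,u_k$,

$$\mathbb P\big(j_t=j\ \text{ and }\ |a_t\cdot u_i|\ge\sigma\text{ for all }i\big)\ge p .$$

This allows the row distribution to depend on the class and on time.

Write $\operatorname{dist}(z,X)=\min_j|z-x^{(j)}|$, and set

$$r_t(z)=\max\Big\{r:\ \mathbb P_\Theta\big(\operatorname{dist}(z,X_{t-1}(\Theta))\ge r\big)\ge\tfrac1{k+1}\Big\}.$$

Our estimate $\hat X_t$ is any $k$-tuple with $\operatorname{dist}(z,\hat X_t)\le2r_t(z)$ for all $z\in\mathbb R^d$. Lemma 2 shows that one exists.

**Theorem 2 (Tracking the regressors).** *Under Assumption 1, for every $T$,*

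$$\mathbb E\sum_{t=1}^T\max_j\operatorname{dist}(z_t^{(j)},\hat X_t)\le\frac{10k(k+1)^2\sqrt d}{\sigma p^2}\ \mathbb E\sum_{t=1}^T\big(\|Z_t-Z_{t-1}\|+\eta_t\big).$$

For fixed regressors and no noise, the right side does not depend on $T$. The errors are then almost surely summable, from every initialization.

Algorithm 1 stores the stream, and (2) ranges over $k^t$ class assignments. For stationary regressors we give a method that discards each row after use. Following the algebraic approach to switched systems [8], we lift a row to the symmetric tensor

$$\phi(a,y)=(a,y)^{\otimes k}.$$

These tensors lie in a Euclidean space of dimension $N=\binom{d+k}{k}$. We maintain a positive definite matrix on this space. Its update is a relaxed oblique projection, normalized as in Tyler's estimator [14].

> **Algorithm 2: Lifted Kaczmarz method**
>
> **Input:** a stream with $|b_t|\le1$. Set $C_0=I$. For $t=1,2,\dots$:
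>
> 1. Read $a_t$ and form the positive polynomial $F_t(y)=\phi(a_t,y)^\top C_{t-1}\phi(a_t,y)$ of degree $2k$.
> 2. Predict the real parts of its $k$ conjugate pairs of roots, clipped to $[-1,1]$.
> 3. Read $b_t$. If $\varepsilon_t<1/t$, set $C_t=C_{t-1}$. Otherwise, with $\phi_t=\phi(a_t,b_t)$, set
> $$C_t=C_{t-1}-\frac{\varepsilon_t}{2+\varepsilon_t}\,\frac{C_{t-1}\phi_t\phi_t^\top C_{t-1}}{F_t(b_t)}.$$

The method stores $O(N^2)$ numbers. Each step uses $O(N^2)$ arithmetic operations and finds the roots of one polynomial of degree $2k$.

**Theorem 3 (Efficient prediction for noisy systems).** *Suppose $|b_t|\le1$ for all $t$. For every $T$ and every tuple $X_*$ whose entries have norm at most $1$, Algorithm 2 satisfies*

$$\sum_{t=1}^T\varepsilon_t\le5kN\sum_{t=1}^Tf_t(X_*)+10kN\ln(2T).$$

In particular, suppose the rows are sampled independently from any fixed system with these bounds. The expected average error is then at most $5kN$ times the best mean residual, plus $10kN\ln(2T)/T$.

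The next theorem shows that the order $\sqrt d$ in Theorem 1 is optimal. It also shows that (1) has no dimension-free extension to two classes.

**Theorem 4 (Limits for lists).** *Consider a deterministic method with list size $k$.*

*(a) If there are constants $C,C'$ such that $\sum_{t\le T}\varepsilon_t\le CV_T+C'$ for all streams and all $T$, then $C\ge\frac12\max(\sqrt d,\,k+1)$.*

*(b) If $k=2$ and $d$ is a power of two, some stream consistent with two fixed unit vectors gives $\sum_t\varepsilon_t^2\ge\frac14\log_2d$.*

Our last theorem explains why we leave the format of MRK. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(m+1)=2^{\operatorname{tow}(m)}$.

**Theorem 5 (Limits for two iterates).** *Let $k=2$ and $d\ge4$. Suppose a possibly randomized online method holds a pair $X_t$ after row $t$, and that for every fixed stream and every $T$,*

$$\mathbb E\sum_{t=1}^T\big(f_t(X_{t-1})+\|X_t-X_{t-1}\|\big)\le CV_T+C'.$$

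*Then $C\ge c\operatorname{tow}(d-3)$, where $c>0$ is an absolute constant.*

For every swap probability, an MRK step has length at most $f_t(X_{t-1})$. For any two-iterate method with this property, the tower bound therefore applies to the error alone. Algorithm 1 also makes two predictions per row, and its factor is $72\sqrt d$.

## 3 Proofs

### 3.1 Prediction with arbitrary rows

We first record the properties of $h_t$. Write $\Theta=(\theta^{(1)},\dots,\theta^{(k)})$. The objective in (2) is at most

$$\langle\Theta,X_0\rangle-\big(1-\max_j|\theta^{(j)}|\big)\cdot\text{length},$$

and the exact explanations form a nonempty closed set. Hence the maximum is attained. The endpoint of a maximizer is a subgradient of $h_t$, so

$$f_t(\nabla h_t)=0\quad\text{wherever $h_t$ is differentiable.} \tag{3}$$

Since $\langle\Theta,Z_t-Z_{t-1}\rangle\le\|Z_t-Z_{t-1}\|$, deleting the last step of an explanation cannot decrease the objective. Thus $h_t\le h_{t-1}$.

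Take an explanation attaining $V_T$. In each $Z_t$, project the entry with the smallest residual onto the hyperplane of row $t$. This gives an exact explanation $Z'$ of length at most $2V_T$, so $h_T(\Theta)\ge\langle\Theta,Z'_T\rangle-2V_T$. Also $h_0(\Theta)=\langle\Theta,X_0\rangle$, and $\Theta$ has mean zero. Therefore

$$\Delta_t:=\mathbb E_\Theta(h_{t-1}-h_t)\ge0,\qquad\sum_{t=1}^T\Delta_t\le2V_T. \tag{4}$$

In general, two convex functions can be uniformly close while their gradients differ on a large set. The next lemma rules this out in the directions that matter. Along such a direction, the points where one class satisfies the row form a single interval.

**Lemma 1.** *For every $t$ and every $\varepsilon>0$,*

$$\varepsilon\ \mathbb P_\Theta\big(f_t(X_{t-1}(\Theta))\ge\varepsilon\big)^2\le2k\sqrt d\,\Delta_t .$$

*Proof.* Let $B$ be the set of points where both $h_{t-1}$ and $h_t$ are differentiable and $f_t(\nabla h_{t-1})\ge\varepsilon$. By (3), we can partition $B$ into Borel sets $B_1,\dots,B_k$ such that, on $B_j$, the $j$-th entry of $\nabla h_t$ satisfies row $t$.

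Fix $j$. Let $U$ be the tuple with $a_t$ in position $j$ and zeros elsewhere. On a chord $s\mapsto\Theta+sU$ of $\Omega$, consider the convex functions

$$g(s)=h_{t-1}(\Theta+sU)-b_ts,\qquad\psi(s)=h_t(\Theta+sU)-b_ts.$$

Let $S=\{s:\Theta+sU\in B_j\}$. At each point of $S$ we have $\psi'=0$, so $\psi$ takes its minimum value $\psi_{\min}$ there. We also have $|g'|\ge\varepsilon$ on $S$. Split $S$ into $S_+$ and $S_-$ according to the sign of $g'$.

For $s'<s$ in $S_+$, convexity and $g\ge\psi$ give

$$g(s)\ge g(s')+\varepsilon(s-s')\ge\psi_{\min}+\varepsilon(s-s')=\psi(s)+\varepsilon(s-s').$$

So $g(s)-\psi(s)$ is at least $\varepsilon$ times the measure of $S_+\cap(-\infty,s]$. Integrating gives $\int_{S_+}(g-\psi)\ge\varepsilon|S_+|^2/2$. The same holds for $S_-$ by reflection. Hence

$$\int_S(g-\psi)\ge\frac\varepsilon4|S|^2 .$$

Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$. The projection of $\Omega$ along $U$ has volume $\omega_{d-1}\omega_d^{k-1}$. Integrating over chords and applying Cauchy–Schwarz, we get

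$$\mathbb E_\Theta\big[(h_{t-1}-h_t)\mathbf 1_{B_j}\big]\ge\frac\varepsilon4\,\frac{\omega_d}{\omega_{d-1}}\,\mathbb P_\Theta(B_j)^2 .$$

By Cauchy's projection formula,

$$\omega_{d-1}=\tfrac12\int_{S^{d-1}}|u_1|\,du\le\tfrac12\,d\omega_d\cdot d^{-1/2}.$$

The sets $B_j$ are disjoint, so summing over $j$ gives

$$\Delta_t\ge\frac{\varepsilon}{2\sqrt d}\sum_j\mathbb P_\Theta(B_j)^2\ge\frac{\varepsilon\,\mathbb P_\Theta(B)^2}{2k\sqrt d}.\qquad\square$$

*Proof of Theorem 1.* Suppose $\varepsilon_t>0$. The open interval of radius $\varepsilon_t$ around $b_t$ contains none of the quantiles. The slab $\{x:|a_t\cdot x-b_t|<\varepsilon_t\}$ therefore has $\nu_t$-measure at most $1/(L+1)$. A union bound over the $k$ entries gives

$$\mathbb P_\Theta\big(f_t(X_{t-1}(\Theta))\ge\varepsilon_t\big)\ge1-\frac k{L+1}.$$

Now apply Lemma 1, sum over $t$, and use (4).

For the last claim we use the net theorem [15]. For a probability measure, a family of sets of VC dimension $v$, and $\delta\le1/2$, it provides $O((v/\delta)\log(1/\delta))$ points meeting every set in the family of measure greater than $\delta$. Open slabs have VC dimension $O(d)$. Take such a net for $\nu_t$ with $\delta=1/(2k)$ as the iterates. It does not depend on $a_t$. The slab above misses the net, so the displayed probability is at least $1/2$. The same argument now gives the factor $16k\sqrt d$. $\square$

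### 3.2 Tracking the regressors

**Lemma 2.** *There is a $k$-tuple $\hat X_t$ with $\operatorname{dist}(z,\hat X_t)\le2r_t(z)$ for all $z$.*

*Proof.* Attach to each $z$ the closed ball with center $z$ and radius $r_t(z)$. No $k+1$ of these balls are pairwise disjoint. Otherwise we could enlarge them slightly and keep them disjoint. Each would then be missed by $X_{t-1}(\Theta)$ with probability less than $1/(k+1)$, and some $k$-tuple would meet all $k+1$ of them.

Given finitely many points $z$, process them in increasing order of $r_t(z)$. Keep a point if its ball is disjoint from the balls already kept. At most $k$ points are kept, and each $z$ is within $2r_t(z)$ of a kept point.

For each $z$, the required condition is closed in the $k$-th power of the one-point compactification of $\mathbb R^d$. By compactness, one tuple satisfies all the conditions. Any entries at infinity can be replaced arbitrarily. $\square$

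*Proof of Theorem 2.* Put $\rho_t=\max_jr_t(z_t^{(j)})$, and let $j$ attain the maximum. Both are determined by the past. Define

$$\pi_t=\mathbb P_\Theta\big(f_t(X_{t-1}(\Theta))\ge\sigma\rho_t-\eta_t\big).$$

Suppose $\rho_t>0$. For a set of $\Theta$ of measure at least $1/(k+1)$, every entry of $X_{t-1}(\Theta)$ is at distance at least $\rho_t$ from $z_t^{(j)}$. For each such $\Theta$, apply Assumption 1 to the $k$ normalized differences. With conditional probability at least $p$, we get $f_t(X_{t-1}(\Theta))\ge\sigma\rho_t-\eta_t$. By Fubini's theorem and Jensen's inequality,

$$\mathbb E[\pi_t^2\mid\text{past}]\ge\frac{p^2}{(k+1)^2}.$$

Lemma 1 gives $(\sigma\rho_t-\eta_t)\pi_t^2\le2k\sqrt d\,\Delta_t$. This inequality is trivial when $\sigma\rho_t\le\eta_t$. Summing and using (4), we obtain

$$\frac{\sigma p^2}{(k+1)^2}\,\mathbb E\sum_t\rho_t\le\mathbb E\sum_t\eta_t+4k\sqrt d\ \mathbb EV_T\le5k\sqrt d\ \mathbb E\sum_t\big(\|Z_t-Z_{t-1}\|+\eta_t\big).$$

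The estimation error at time $t$ is at most $2\rho_t$, which completes the proof. $\square$

### 3.3 Efficient prediction for noisy systems

*Proof of Theorem 3.* Put $A_t=C_t^{-1}$. Clipping ensures $\varepsilon_t\le2$. At an update, the Sherman–Morrison formula and the matrix determinant lemma give

$$A_t=A_{t-1}+\frac{\varepsilon_t}2\,\frac{\phi_t\phi_t^\top}{F_t(b_t)},\qquad\det A_t=\Big(1+\frac{\varepsilon_t}2\Big)\det A_{t-1}.$$

In particular, the matrices remain positive definite. Since $\ln(1+\varepsilon/2)\ge\varepsilon/3$ on $[0,2]$,

$$\sum_{\text{updates}}\varepsilon_t\le3\ln\det A_T\le3N\ln\frac{\operatorname{tr}A_T}N. \tag{5}$$

Let $q$ be the symmetrization of $\bigotimes_j(-x_*^{(j)},1)$. Then $1\le|q|^2\le2^k$ and

$$P_t(y):=\langle q,\phi(a_t,y)\rangle=\prod_j(y-a_t\cdot x_*^{(j)}).$$

The numbers $\kappa_t=q^\top A_tq$ are nondecreasing. By Cauchy–Schwarz,

$$P_t(y)^2\le\kappa_{t-1}F_t(y)\qquad(y\in\mathbb R). \tag{6}$$

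Fix an update. Clipping cannot increase a distance to $b_t$, so every root of $F_t$ is at distance at least $\varepsilon_t$ from $b_t$. By (6), the leading coefficient of $F_t$ is at least $1/\kappa_{t-1}$. Hence

$$F_t(b_t)\ge\varepsilon_t^{2k}/\kappa_{t-1}\ge T^{-2k}/\kappa_T.$$

Since $|\phi_t|^2\le2^k$ and $N\ge2$, it follows that

$$\frac{\operatorname{tr}A_T}N\le1+\frac{2^kT^{2k+1}\kappa_T}N\le2^kT^{2k+1}\kappa_T. \tag{7}$$

It remains to bound $\kappa_T$. Write $F_t=|G|^2$ on $\mathbb R$, where $G$ has degree $k$ and all its roots lie in the open lower half-plane. By (6) and the maximum principle, $|P_t|\le\sqrt{\kappa_{t-1}}\,|G|$ in the upper half-plane.

Put $s=\varepsilon_t/k$. The roots of $P_t$ are real, and one of them is at distance $f_t(X_*)$ from $b_t$. Comparing factors one at a time gives

$$|P_t(b_t)|\le\frac{f_t(X_*)}s\,|P_t(b_t+is)|,\qquad|G(b_t+is)|\le(1+1/k)^k\,|G(b_t)|.$$

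Therefore

$$\mu_t:=\frac{|P_t(b_t)|}{\sqrt{\kappa_{t-1}F_t(b_t)}}\le\frac{ek\,f_t(X_*)}{\varepsilon_t}.$$

Also $\mu_t\le1$ by (6). Thus

$$\kappa_t=\kappa_{t-1}\Big(1+\frac{\varepsilon_t}2\mu_t^2\Big)\le\kappa_{t-1}\exp\Big(\frac{ek}2f_t(X_*)\Big).$$

Combining this with (5), (7) and $\kappa_0\le2^k$, we get

$$\sum_{\text{updates}}\varepsilon_t\le3N\Big(2k\ln2+(2k+1)\ln T+\frac{ek}2\sum_tf_t(X_*)\Big).$$

The other steps contribute at most $1+\ln T$. Adding the two bounds proves the theorem. $\square$

### 3.4 Limits for lists

*Proof of Theorem 4.* (a) At each step, one of the $k+1$ values $-1,1,3,\dots,2k-1$ is at distance at least $1$ from the list. Let $b_t$ be such a value. The total error is then at least $T$.

First let the rows cycle through $e_1,\dots,e_d$. For $j\ge2$, keep regressor $j$ at $(2j-1)(1,\dots,1)$. During each cycle, keep regressor $1$ at a vector in $\{-1,1\}^d$ matching the right hand sides that equal $\pm1$. This explanation moves at most $2\sqrt d$ per cycle after its first step. Hence $C\ge\sqrt d/2$.

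Next let every row be $e_1$, as in the classical lower bound for paging. Place stationary regressors at all the values except the least frequent one. The noise is at most $2T/(k+1)$, so $C\ge(k+1)/2$.

(b) We maintain orthonormal vectors $w_1,\dots,w_m$ with the following property. For every choice of signs in $x=m^{-1/2}\sum_i\pm w_i$, the pair $(x,-x)$ is consistent with the stream so far. Initially $m=d$.

Group the vectors into pairs. For a pair $w,w'$, present the row $(w+w')/\sqrt2$. Choose its right hand side from $\{0,\pm\sqrt{2/m}\}$, at distance at least $\frac12\sqrt{2/m}$ from both predictions. Replace the pair by $(w-w')/\sqrt2$ if the chosen value is $0$, and by $(w+w')/\sqrt2$ otherwise.

After all $m/2$ pairs, the property holds with $m/2$ vectors, and the squared error has increased by at least $1/4$. We can repeat this $\log_2d$ times. $\square$

### 3.5 Limits for two iterates

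The proof of Theorem 5 has three steps.

1. We show that unions of coordinate hyperplanes can force a path to visit a set of tower size in its last coordinate.
2. We encode these unions as rows of a two-class system.
3. We apply a known lower bound for the server problem.

A *clause* in $\mathbb R^m$ is a set $\bigcup_{i\in I}\{u:u_i=r_i\}$, where $I\subseteq\{1,\dots,m\}$ may be empty. Clauses are the requests of the $m$-dimensional CNN problem of Koutsoupias and Taylor [16]; see [18] for recent upper bounds. Using small oscillations in one coordinate to force a move in another is in the spirit of the lower bounds in [16].

A path *serves* a finite list of sets if it visits them in order. It may start anywhere. We call a list an *$(M,\eta,K)$-obstruction* if it can be colored with $M$ colors so that:

- for each color, the sets of the other colors are served by a loop based at $0$ of length at most $\eta$;
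- no path of length at most $K$ serves the whole list.

**Lemma 3.** *For every integer $w\ge0$ and all $\eta,K>0$, there is a $(2^w,\eta,K)$-obstruction consisting of subsets of $\mathbb R$ with at most $w$ points.*

*Proof.* For $w=0$, take the list containing only the empty set.

For $w\ge1$, put $\delta=\eta/4$ and choose an integer $n>K/\delta$. Let $\mathcal L$ be a $(2^{w-1},\eta/(2n),K)$-obstruction given by induction. From each set $S$ of $\mathcal L$, with color $c$, form $S\cup\{\delta\}$ with color $(0,c)$. Call this list $\mathcal L_0$. Similarly, form $\mathcal L_1$ from the sets $(S+\delta)\cup\{0\}$ with colors $(1,c)$. Our list is $\mathcal L_0\mathcal L_1$ repeated $n$ times.

To omit color $(0,c)$, follow the loop for $c$ during each $\mathcal L_0$, and rest at $0$ during each $\mathcal L_1$. To omit color $(1,c)$, go to $\delta$, act symmetrically, and return at the end. Both loops have length at most $2\delta+\eta/2=\eta$.

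A path of length at most $K$ cannot serve $\mathcal L$ or a translate of it. If it served the whole list, it would visit $\delta$ during every $\mathcal L_0$ and $0$ during every $\mathcal L_1$. Its length would then be at least $n\delta>K$, a contradiction. $\square$

**Lemma 4.** *For every $m\ge0$ and all $\eta,K>0$, the following hold.*

*(A) There is a $(\operatorname{tow}(m),\eta,K)$-obstruction consisting of clauses in $\mathbb R^m$.*

*(B) For every $S\subset\mathbb R$ with $|S|\le\operatorname{tow}(m)$, there is a list of clauses in $\mathbb R^{m+1}$ with two properties. For each $p\in S$, it is served by a loop based at $(0,\dots,0,p)$ of length at most $\eta$. Every path of length at most $K$ that serves it does so through a point whose last coordinate lies in $S$.*

*Proof.* For $m=0$, the empty clause proves (A).

To deduce (B) from (A), assign a distinct color to each $p\in S$. Regard the clauses as subsets of $\mathbb R^{m+1}$, and add the hyperplane $\{u_{m+1}=p\}$ to those with the color of $p$. The loop omitting that color, placed at height $p$, serves the new list. A serving path that never uses a height in $S$ projects to a path serving the obstruction. Its length therefore exceeds $K$.

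To deduce (A) for $m+1$ from (B) for $m$, apply Lemma 3 with $w=\operatorname{tow}(m)$ and parameters $\eta/2,K$. Call the resulting sets $S_1,\dots,S_n$. Replace each $S_i$ by its list from (B), with parameters $\eta/(2n),K$, and give all those clauses the color of $S_i$.

To omit a color, follow the corresponding loop from Lemma 3 along the last axis and insert the loops from (B). The total length is at most $\eta$. If a path of length at most $K$ served all the clauses, its last coordinate would serve $S_1,\dots,S_n$, which is impossible. $\square$

Now let $m=d-1$, and write vectors in $\mathbb R^d$ as $(\xi,v)$ with $\xi\in\mathbb R$ and $v\in\mathbb R^m$. A pair *encodes* $u\in\mathbb R^m$ if it consists, in either order, of $(1,u)$ and a vector $(0,s)$. If $Y$ encodes $u$ and $Y'$ encodes $u'$, then

$$|u-u'|\le\|Y-Y'\|\qquad\text{or}\qquad\|Y-Y'\|\ge2, \tag{8}$$

according to whether their orders agree. Put $Z(p)=((1,pe_m),(0,0))$. The *cost* of a sequence of pairs is its error plus its movement, as in Theorem 5.

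**Lemma 5.** *Let $S\subset\mathbb R$ be nonempty with $|S|\le\operatorname{tow}(d-2)$, and let $0<\eta<1\le K$. There is a finite block of rows with the following properties.*

*(a) For each $p\in S$, some sequence of pairs starts and ends at $Z(p)$, satisfies the rows exactly, and has length at most $\eta$.*

*(b) Every sequence of pairs of norm at most $K$, with cost at most $K$ on the block, passes within $\eta$ of a pair encoding some $u$ with $u_m\in S$.*

*Proof.* Take clauses $R_1,\dots,R_n$ in $\mathbb R^m$ from Lemma 4(B), with parameters $\eta/2$ and $K(K+2)$. They are nonempty, since a loop serves them. Put $\delta=\eta/(4n+4)$ and $\Lambda=mK+2$. To a clause $R=\bigcup_{i\in I}\{u_i=r_i\}$ we associate the following equations, scaled to unit rows:

$$\xi=1,\qquad\xi=0,\qquad\Lambda\xi+\sum_{i\in I}v_i=\delta,\qquad v_i=r_i\xi\quad(i\in I). \tag{9}$$

If $u_i=r_i$ for some $i\in I$, the pair $((1,u),(0,\delta e_i))$ has zero residual on all of them.

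Conversely, suppose a pair of norm at most $K$ has zero residual on (9). The first two equations force its entries to be $(1,u)$ and $(0,s)$. By the choice of $\Lambda$, only $(0,s)$ can satisfy the third. Thus $s_i\ne0$ for some $i\in I$, which forces $u_i=r_i$. The pair therefore encodes a point of $R$.

By compactness, there is $\gamma>0$ with the following property for each of our clauses. A pair of norm at most $K$ whose residuals on (9) are all at most $\gamma$ lies within $\eta/n$ of a pair of norm at most $K$ with zero residuals.

The block treats $R_1,\dots,R_n$ in order. For each clause it cycles through (9) more than $K/\gamma$ times.

For (a), let the first entry follow the loop from Lemma 4(B), and let the second move among the points $(0,\delta e_i)$. The length is at most $\eta/2+2\delta(n+1)=\eta$.

For (b), each clause $R_l$ has a cycle on which the cost is at most $\gamma$. Residuals are $1$-Lipschitz, so the pair held at the start of that cycle has all its residuals at most $\gamma$. It is within $\eta/n$ of a pair $Y_l$ of norm at most $K$ encoding some $u^l\in R_l$.

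The sequence $Y_1,\dots,Y_n$ has length at most $K+2$. By (8) and $|u^l|\le K$, the path $u^1,\dots,u^n$ has length at most $K(K+2)$. Lemma 4(B) now gives $u^l_m\in S$ for some $l$. $\square$

*Proof of Theorem 5.* Fix a set $\mathcal P$ of $M=\operatorname{tow}(d-2)$ points in $[0,1]$. In the $(M-1)$-server problem on $\mathcal P$, the state is the one uncovered point. Each request forbids one point of $\mathcal P$, and changing the state costs the distance moved.

Bubeck, Coester and Rabani [17] proved that the randomized competitive ratio for $\ell$ servers is $\Omega(\log\ell)$ on every metric space with more than $\ell$ points. This holds against oblivious request sequences, with an additive constant allowed. We turn the given method into a server algorithm.

For request $i$, let $S_i$ be the set of allowed states. Give the method the block of Lemma 5 with $S=S_i$, $\eta=2^{-i}$ and $K=i+\|X_0\|$. Let $\Gamma_i$ be its total cost through this block. If $\Gamma_i\le i$, Lemma 5(b) applies, and we move to the state $u_m\in S_i$ that it provides. Otherwise we move to any point of $S_i$.

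Consider $n$ requests. Let $i_*$ be the last $i\le n$ with $\Gamma_i>i$, or $0$ if there is none. The first $i_*+1$ moves cost at most $i_*+1\le\Gamma_n+1$. By (8) and $\mathcal P\subset[0,1]$, the remaining moves cost at most $\Gamma_n+2$. The server algorithm thus pays at most $2\Gamma_n+3$.

By Lemma 5(a), $V_T$ is at most the optimal server cost plus a constant. The server algorithm is therefore $2C$-competitive. Hence $C=\Omega(\log(M-1))=\Omega(\operatorname{tow}(d-3))$. $\square$

## 4 Conclusion and Future Work

We have shown that $k$ predictions per row suffice to follow $k$ hidden, noisy and drifting regressors on any stream of unit rows. The total error is within a factor $O(k^3\sqrt d)$ of the cost of the best explanation. Already for two classes, methods with two iterates and Kaczmarz-sized steps lose a factor of tower size in $d$.

Algorithm 1 is not efficient, and the guarantee for the efficient Algorithm 2 covers only bounded stationary regressors. The main remaining question is whether a method running in polynomial time for fixed $k$ can handle drift with a polynomial factor independent of $T$. The optimal dependence on $k$ also remains open between the bounds of Theorems 1 and 4. Finally, we have run no numerical experiments, and the behavior of Algorithm 2 in finite precision remains to be studied.

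## References

[1] E. George, Y. Yaniv and D. Needell, "Multi-randomized Kaczmarz for latent class regression," arXiv:2212.03962.

[2] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, vol. 15, 2009.

[3] X. Yi, C. Caramanis and S. Sanghavi, "Alternating minimization for mixed linear regression," ICML, 2014.

[4] I. Diakonikolas and D. M. Kane, "Implicit high-order moment tensor estimation and learning latent variable models," arXiv:2411.15669.

[5] Y. Cao, H. Qi and H. Wang, "Learning mixtures of linear regressions in polynomial time," arXiv:2612.50967.

[6] S. Pal, A. Mazumdar, R. Sen and A. Ghosh, "On learning mixture of linear regressions in the non-realizable setting," ICML, 2022.

[7] Z. Du, N. Ozay and L. Balzano, "A robust algorithm for online switched system identification," arXiv:1805.01111.

[8] R. Vidal, "Recursive identification of switched ARX systems," *Automatica*, vol. 44, 2008.

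[9] S. Bubeck, Y. Rabani and M. Sellke, "Online multiserver convex chasing and optimization," arXiv:2004.07346.

[10] M. Sellke, "Chasing convex bodies optimally," SODA, 2020.

[11] C. J. Argue, A. Gupta, G. Guruganesh and Z. Tang, "Chasing convex bodies with linear competitive ratio," SODA, 2020.

[12] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, 2005.

[13] S. Moran, O. Sharon, I. Tsubari and S. Yosebashvili, "List online classification," COLT, 2023.

[14] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, 1987.

[15] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

[16] E. Koutsoupias and D. S. Taylor, "The CNN problem and other k-server variants," *Theoret. Comput. Sci.*, vol. 324, 2004.

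[17] S. Bubeck, C. Coester and Y. Rabani, "The randomized k-server conjecture is false!," STOC, 2023.

[18] "Generalized k-server is competitive on arbitrary metrics," arXiv:2612.37671.
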